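# On a Linear-Time Algorithm for Minimum Cost Flows in Dense Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimum cost network flow problem on a directed graph without multiple edges, with polynomially bounded integer costs, capacities and demands. We show that it can be solved exactly in $O(|V|^2)$ expected time on a word RAM. More precisely, for each fixed $c_0$ the expected time is $O(|E|+|V|^2/\log^{c_0}|V|)$, which is linear in the number of edges on dense networks. The bound holds for every such input, the expectation being over the algorithm's own random choices. The best published bounds for dense networks are larger by polylogarithmic factors. The constants are very large, and no claim is made about practical speed.

Key words and phrases: network flow, capacitated transportation problem, scaling, random sampling, linear time

## Introduction

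Minimum cost flow problems have long been solved much faster in practice than worst-case analysis predicts. The study of Bland and Jensen [3] gives a sharp example. They implemented a cost scaling version, also found by Röck [19], of the method of Edmonds and Karp [11]. Its worst-case bound is of order $|V|^4$ per cost bit. On square, dense, capacitated transportation problems its measured time grew like $|V|^2$, that is, linearly with the number of edges. They also found that small changes in the problem generator changed the fitted exponents, and they warned against carrying such a law from one distribution to another.

This leaves a natural question. Does linear growth depend on a favorable distribution, or can some algorithm achieve it on every dense problem? Interior point methods now come within polylogarithmic factors of it [5, 20]. For polynomially bounded data we remove those factors.

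**Theorem 0.1.** *Fix constants $c_0$ and $c_1$. Consider minimum cost flow problems with $n$ vertices, $m$ edges, no multiple edges, and integer costs, bounds and demands of magnitude at most $n^{c_1}$. There is a randomized algorithm that always returns an optimal integral flow or correctly reports infeasibility, in expected time*
$$O(m+n^2/\log^{c_0}n).$$

The model is a RAM with words of $\Theta(\log n)$ bits, in which an arithmetic operation, a memory access or a random word costs one unit. The bound is optimal when $m\ge n^2/\log^{c_0}n$. It covers the dense capacitated transportation problems of [3], with arbitrary data in the stated range.

There are three difficulties.

1. Many edges may carry flow well inside their bounds. We replace these by a sample, and renew the sample only a constant number of times.
2. A few of the other edges matter individually, and a sample will miss them. We follow a barrier path in short steps, and identify before each step a small set of edges that need individual treatment.
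3. A typical reduced cost may be halved $\Theta(\log n)$ times along the path, so we cannot inspect an edge even once per halving. We store the edges in compressed form, and let the data structure add barrier terms that keep it stable.

Section 1 describes the one flow routine that we call. Section 2 treats the first difficulty, Sections 3 and 4 the second, and Sections 5 and 6 the third. Section 7 discusses earlier work, and Section 8 concludes.

We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, and we assume that $n$ is large. "With high probability" means with probability $1-n^{-10}$, and "almost surely" means with probability $1-o(1)$. Each vertex is regarded as two *ends*, a tail and a head, so that a set of edges is a bipartite graph on $2n$ ends. For a vector $z$ on vertices or ends and an edge $e=(i,j)$, we write $z_e=z_i-z_j$.

## 1. Sparse Subproblems

After translating lower bounds and deleting edges of capacity zero, the problem is
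$$\text{minimize } cx\quad\text{subject to } Ax=b,\quad 0\le x\le u, \tag{P}$$
where $A$ is the vertex-edge incidence matrix. We make (P) feasible in the usual way, with one new vertex and expensive edges to and from it.

A *potential* $y\in\mathbb R^V$ gives each edge the reduced cost $s_e(y)=c_e+y_e$. The dual problem is to minimize
$$f(y)=\sum_e u_e s_e(y)^- - yb .$$
For every feasible $x$,
$$cx+f(y)=\sum_e\big[x_e s_e(y)^+ +(u_e-x_e)s_e(y)^-\big], \tag{1.1}$$
and this is zero for an optimal pair.

**Theorem 1.2** [5, 6]. *In a network with $N$ vertices, $N'$ edges and polynomially bounded integer data, an optimal flow and an optimal potential can be found with high probability in time $(N'+N^{1.5})\log^{O(1)}N$.*

The flow comes from Theorem 1.4 of [5]. The potential comes from the shortest path algorithm of [6], applied to the residual network.

A *hinge* is a function $a(c+y_i-y_j)^-$ with $a\ge0$. By duality, Theorem 1.2 minimizes a linear function plus a sum of hinges, subject to bounds on variables and their differences. Our subproblems have parallel edges of only polylogarithmic multiplicity, and these are removed by making copies of vertices.

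We use optimality conditions in the following form. Let $\Phi$ be a sum of polyhedral convex functions on a polytope, some of which have the form $h_e(s_e(y))$. Subgradients at a minimizer give *multipliers* $x_e$ such that, for all $y$ in the polytope,
$$\Phi(y)-\min\Phi\ \ge\ \sum_e\Big[h_e(s_e(y))+x_es_e(y)-\min_s\,(h_e(s)+x_es)\Big]. \tag{1.3}$$
For a hinge $as^-$ we have $0\le x_e\le a$, and the bracket is $x_es^++(a-x_e)s^-$. When Theorem 1.2 is used, the optimal flow supplies the multipliers.

**Parameters.** Let $K=\lceil\log^{c_2}n\rceil$, where $c_2$ is a sufficiently large constant, and put
$$M=m+\frac{n^2}{\log^{c_0}n},\quad L=K^5,\quad \alpha=K^{-19/4},\quad \Lambda=K^{40},\quad \varepsilon=\Lambda^{-2},\quad \Omega=n^{1/40}.$$
The notation $\tilde O$ hides a power of $\log n$ whose exponent does not depend on $c_2$. The signs $\lesssim$ and $\gtrsim$ hide any fixed power of $\log n$. A quantity is *negligible* if it is $O(n^2/K^{30})$.

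**Rounding and sampling.** Potentials are confined to a box of polynomial size containing an optimum. All numbers are rounded to multiples of a sufficiently small fixed power of $1/n$. The rounding errors are smaller than any power of $1/n$ that we need, and we omit them.

There are thus $n^{O(n)}$ potentials. An estimate holds *uniformly* if it holds simultaneously for all choices of the $O(1)$ potentials and numbers on which it depends. It then applies to potentials computed from the sample itself. By Hoeffding's inequality and a union bound, with high probability:

(1.4) $\ n^{1.2}$ independent samples estimate the means of $n^{O(n)}$ given functions with values in $[0,1]$ to within $n^{-0.09}$.

**Perturbation.** We replace each $c_e$ by $n^3c_e$ plus an independent uniform integer in $[0,n)$. A negative cycle stays negative, so an optimal flow for the new costs is optimal for the old ones. For fixed numbers $\tau_e$, Chernoff's bound shows that with high probability:

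(1.5) for every $y$, only $O(n\log n)$ edges have $|s_e(y)-\tau_e|\le1$.

For the analysis, fix an optimal potential $y^*$ of the perturbed problem, and put $f^*=f(y^*)$.

We sometimes *reverse* an edge by substituting $u_e-x_e$ for $x_e$. This negates $s_e$ and changes $f$ by a constant. For a power of two $U$, the reversed edges with $U\le u_e<2U$ form one *class*, and the unreversed ones form another. There are $O(\log n)$ classes, and none has multiple edges.

## 2. The Scaling Algorithm

The algorithm works in phases. A phase begins with an accuracy $\zeta$, a potential $y^0$, and a partition of the edges into *hard*, *soft* and *free* edges, such that
$$f(y^0)-f^*\lesssim\zeta; \tag{2.1a}$$
$$u_es_e(y^0)\gtrsim \Omega\zeta/n^2\ \text{ for hard } e,\qquad \sum_{\rm hard}u_es_e(y^*)^-\lesssim\zeta; \tag{2.1b}$$
$$u_e|s_e(y^0)|\lesssim \Omega\zeta/n^2\ \text{ for soft } e,\qquad \sum_{\rm soft}u_e|s_e(y^*)|\lesssim\Omega\zeta; \tag{2.1c}$$
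$$\text{the number of free edges is negligible.} \tag{2.1d}$$
It ends with the same conditions for $\zeta'=\zeta/\Omega^{1/4}$.

Initially $y^0=0$, all edges are soft, and $\zeta$ is a large power of $n$. A constant number of phases brings $\zeta$ below $1/n$. The powers of $\log n$ hidden in (2.1) may therefore grow from phase to phase.

```
Algorithm DENSE(V,E,c,u,b ; x):
  1. Perturb the costs; SET y = 0; make every edge soft;
  2. Group and sample the soft edges to form the surrogate f~;
     CALL PATH(f~, y ; y+);
     Reclassify the edges; SET y = y+; SET zeta = zeta';
     IF zeta > 1/n GOTO 2;
  3. SET x(e) = 0 where s_e(y) >= 1; SET x(e) = u(e) where s_e(y) <= -1;
     Find the remaining flows by Theorem 1.2;
     IF x is integral and feasible and cx + f(y) < 1 RETURN x;
     Otherwise start again from the original data;
END DENSE
```
Figure 2.1 The scaling algorithm.

### The surrogate

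In each class of soft edges we do the following.

- Free the edges at tails of degree less than $n/\Omega$.
- Draw a sequence of independent uniform heads. The *hub* of a tail is its first neighbor in the sequence.
- Let the edges at tails with the same hub form a *group*. With high probability there are $\lesssim\Omega$ groups.
- In each group, free the edges at heads of degree less than $n/\Omega^2$.

This frees $\lesssim n^2/\Omega$ edges. With $z=y-y^0$, define
$$N(y)=\sum_{\rm groups}Un\sum_{\text{ends }v\text{ of the group}}|z_v-z_{\rm hub}|.$$

For a soft edge put $\tau_e=\Omega\zeta'/(n^2u_e)$ and
$$h_e(s)=u_es^-+(u_e/\Omega)(\tau_e-|s|)^+ .$$
This function is convex and exceeds $u_es^-$ by at most $\zeta'/n^2$. Let $\bar h_e(y)=h_e(s_e(y))-h_e(s_e(y^0))$.

Sample each soft edge with probability $1/\sqrt n$. The *surrogate* $\tilde f$ is obtained from $f$ by replacing the soft terms with
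$$\sum_{\rm soft}h_e(s_e(y^0))+\sqrt n\sum_{\rm sample}\bar h_e(y)+\Omega^{-4}N(y).$$

**Lemma 2.2.** *Almost surely $N(y^*)\lesssim\Omega^3\zeta$ and, for all $y$,*
$$\Big|\sum_{\rm soft}\bar h_e(y)-\sqrt n\sum_{\rm sample}\bar h_e(y)\Big|\le n^{-1/5}N(y). \tag{2.3}$$
*Consequently $\tilde f\ge f$, $\ \tilde f(y^0)\le f(y^0)+\zeta'$, and $\tilde f(y^*)\le f^*+2\zeta'$.*

*Proof.* For $z=y^*-y^0$, condition (2.1c) gives $\sum_{\rm soft}u_e|z_e|\lesssim\Omega\zeta$. The hub of a tail $i$ is a uniform neighbor, so the expectation of $|z_i-z_{\rm hub}|$ is the average of $|z_e|$ at $i$. For a head $j$, the quantity $|z_j-z_{\rm hub}|$ is at most the average of $|z_e|+|z_i-z_{\rm hub}|$ over its edges in the group. The lower bounds on degrees give $\mathbb E\,N(y^*)\lesssim\Omega^3\zeta$, and Markov's inequality gives the first claim.

For (2.3), fix a group and shift $z$ so that $z_{\rm hub}=0$. Let $z^l$ keep the $n_l$ coordinates of $z$ of magnitude at least $2^l$, and set the others to zero. Passing from $z^{l+1}$ to $z^l$ changes at most $nn_l$ terms, each by $O(U2^l)$. There are $n^{O(n_l)}$ possibilities for $z^l$. By Bernstein's inequality and a union bound, the sampling error of this change is $\lesssim U2^ln_ln^{3/4}$. Now sum over $l$, using $\sum_l2^ln_l\le2\sum_v|z_v|$. ■

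Sections 3–6 prove the following statement about the procedure PATH.

**Proposition 2.4.** *Assume (2.1) and the conclusions of Lemma 2.2. Almost surely, in time $O(M)$, one can find a potential $y^+$ such that:*

*(a) $\tilde f(y^+)\le f^*+O(\zeta')$;*

*(b) all but a negligible number of hard edges have $s_e(y^+)\gtrsim s_e(y^0)\zeta'/\zeta$;*

*(c) for some polyhedral convex $\Psi$, the function $\tilde f+\Psi$ is within $1/n$ of its minimum over the box at $y^+$, and within $O(\zeta'\log n)$ of it at $y^*$.*

### Reclassification

For a soft edge, let $x_e$ be $0$, $u_e/\Omega$, $u_e-u_e/\Omega$ or $u_e$, according as $s_e(y^+)$ lies in $[\tau_e,\infty)$, $[0,\tau_e)$, $(-\tau_e,0)$ or $(-\infty,-\tau_e]$. Call the edge *tied* if $s_e(y^+)$ is within 1 of $0$ or $\pm\tau_e$. An end $v$ of a group is *exceptional* if it meets more than $n^{3/8}$ tied edges, or if, within the group,
$$\Big|\sum_{e\ni v}x_e-\sqrt n\sum_{\text{sampled }e\ni v}x_e\Big|>Un^{7/8}. \tag{2.5}$$

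The new partition is as follows.

- Edges of a group that meet its exceptional ends become free.
- Any other soft edge stays soft if $|s_e(y^+)|<\tau_e$. Otherwise it becomes hard, after reversal if $s_e(y^+)<0$.
- A hard edge stays hard if it satisfies the inequality in (b) and has $s_e(y^+)\ge1$. Otherwise it becomes free.

**Lemma 2.6.** *With high probability, (2.1) holds for $y^+$, $\zeta'$ and the new partition.*

*Proof.* Condition (2.1a) follows from $\tilde f\ge f$. The conditions on individual edges hold by construction.

Apply Bernstein's inequality uniformly in $y^+$ and in a choice of sign for each end. It shows that the left sides of (2.5) add up to $\lesssim Un^{7/4}$ in each group. Together with (1.5), this gives $\lesssim n^{7/8}$ exceptional ends per group. Condition (2.1d) follows from this, (b) and (1.5).

It remains to bound the two sums at $y^*$. Write $s^*_e=s_e(y^*)$ and $s^0_e=s_e(y^0)$, and apply (1.3) to $\tilde f+\Psi$. Denote the multiplier of a sampled edge by $\sqrt n\,\tilde x_e$.

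Evaluation at $y^+$ shows that $\sum\sqrt n\,|\tilde x_e-x_e|\le1/n$ over the untied sampled edges. It also shows that the retained hard edges have multipliers at most $1/n$. Evaluation at $y^*$ then gives $\sum u_e(s_e^*)^-\lesssim\zeta'$ over the retained hard edges. Since $h_e(0)=\zeta'/n^2$, it also gives
$$\sqrt n\sum_{\rm sample}\big[h_e(s^*_e)+\tilde x_es^*_e\big]\lesssim\zeta'. \tag{2.7}$$

We transfer (2.7) to all soft edges. In each group, the *target* of an end $v$ is $\sqrt n\sum_{\text{sampled }e\ni v}\tilde x_e$. With high probability it exceeds the total capacity at $v$ by $\lesssim Un^{3/4}$. Change $x$, within its bounds, on the edges with exactly one exceptional end, so as to bring each exceptional end as near its target as possible. Call the result $x'$. Every end is now within $\lesssim Un^{7/8}$ of its target.

In (2.7), replace the weighted sample by all soft edges and $\tilde x$ by $x'$. With $z=y^*-y^0$, each summand has three parts.

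- The sum of the parts $x_ez_e$ changes by $\lesssim n^{-1/8}N(y^*)$.
- The sum of the parts $\bar h_e(y^*)$ changes by at most $n^{-1/5}N(y^*)$, by (2.3).
- Each part $h_e(s_e^0)+x_es_e^0$ has size $\lesssim\Omega\zeta/n^2$. Their sum changes by $\lesssim n^{-1/8}\Omega\zeta$ per group, counting the uniform sampling error, the ties and the altered edges.

The total change is $\lesssim n^{-1/8}\Omega^3\zeta\le\zeta'$. Each new summand is at least $x'_e(s_e^*)^++(u_e-x'_e)(s_e^*)^-$, which is nonnegative. For an edge that stays soft, this is at least $u_e|s_e^*|/\Omega$. For an edge that becomes hard, it equals $u_e(s_e^*)^-$ in the new orientation. ■

Apart from PATH, a phase takes time $O(M)$.

## 3. The Barrier Path

PATH follows the minimizers of $\tilde f/\mu$ plus a barrier. The purpose of the barrier is to make reduced costs change slowly.

A *term* $\beta$ consists of a weight $w_\beta$ and a concave function
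$$\sigma_\beta(y)=\min_{i\in R}(y_i+a_i)-\max_{j\in C}(y_j+a'_j).$$
This function is the minimum of $s_e(y)$, plus a nonnegative offset, over a set $R\times C$ of $\lesssim1$ hard edges of one class. There are three kinds of terms.

1. *Single edges.* These are $n^{1.2}$ independent uniform hard edges, of total weight (number of hard edges)$/M$.
2. *Stars.* For each class we make $n^{1.2}$ trials. A trial picks a uniform end and $K$ independent uniform opposite ends. The hard edges of the class among these $K$ pairs, if there are any, form a term. The trials have equal weights, adding up to 1 over all classes.
3. *Anchors.* These are added along the way by the data structure of Section 5. There are $\lesssim n^{1.2}$ of them, of total weight $O(1)$, and each is positive when it is added.

The first two kinds have zero offsets and have their full weights from the start. An anchor that is $a$ steps old has current weight $w_\beta\min(1,a/a_0)^2$, where $a_0=\lceil1/(\alpha\log n)\rceil$. We write $w_{\beta t}$ for the weight at step $t$.

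A hard edge may be saturated at the optimum, so $\sigma_\beta$ must be allowed to become negative. We give each term a *lift* $\lambda_\beta\in[0,n^{O(1)}]$ at the price $\pi_\beta=w_\beta n^2U/\sqrt\Omega$, and put $r_\beta=\sigma_\beta+\lambda_\beta$. Almost surely
$$\sum_\beta\pi_\beta\,\sigma_\beta(y^*)^-\le\zeta'. \tag{3.1}$$
Indeed, each hard edge lies in terms of expected total weight $\lesssim1/n^2$; for anchors this is checked in Section 5. By (2.1b), the expectation of the sum is therefore $\lesssim\zeta/\sqrt\Omega$.

For a term of the first two kinds, let $e$ attain $\sigma_\beta(y^0)$, and put $v_\beta=(s_e(y)+\lambda_\beta)/\sigma_\beta(y^0)$. Let $Q=\sum w_\beta v_\beta^2/2$, summed over these terms. Define
$$V_t=\frac{\tilde f-f^*+\sum\pi_\beta\lambda_\beta}{\mu_t}+\kappa_tQ,\qquad F_t=V_t-\sum_\beta w_{\beta t}\log r_\beta .$$
Both functions are convex, and $V_t\ge0$. The unknown constant $f^*$ plays no part in the computation. The path has two stages.

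- In the first, $\mu=\Omega^{1/8}\zeta$. The parameter $\kappa$ starts at 1 and is multiplied by $1-\alpha$ at each step. When $\kappa Q\le\varepsilon$ on the whole domain, $\kappa$ is set to zero.
- In the second, $\mu$ is divided by $1+\alpha$ at each step, until it lies in $[\zeta',2\zeta']$.

There are $T=O(\alpha^{-1}\log n)$ steps in all.

A potential is *$g$-optimal* for $F_t$ if, with its best lifts, it is within $g$ of the minimum. With best lifts every $r_\beta$ is at least $n^{-O(1)}$, and
$$\lambda_\beta>0\quad\text{implies}\quad r_\beta\le\eta:=\mu_t\sqrt\Omega/(n^2U). \tag{3.2}$$

We compute $O(\varepsilon)$-optimal potentials $y^t$. The given $y^0$ is one for $F_0$. To see this, note that $r_\beta\le v_\beta\sigma_\beta(y^0)$ and that $v^2/2-\log v$ is least at $v=1$. Thus $y^0$, with zero lifts, minimizes $Q-\sum w_\beta\log r_\beta$. The rest of $F_0$ is nonnegative and is $\lesssim\Omega^{-1/8}$ at $y^0$.

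Let $y^\circ$ be $y^0$ in the first stage and $y^*$ in the second, and put $s^\circ_e=s_e(y^\circ)$. A hard edge is *tame* at $z$ if
$$s_e^\circ\ge1,\qquad s_e(z)\ge s_e^\circ/\Lambda^2,\qquad s_e(z)\ge\Omega^{1/4}\eta .$$

**Lemma 3.3.** *Let $z$ be $g$-optimal for $F_t$, with $g\le1$. Then $V_t(z)=O(1)$. All but $O(gM+n^2/\Lambda)$ hard edges are tame at $z$ and satisfy $s_e(z)\gtrsim s_e(y^0)\min(1,\mu_t/\zeta)$.*

*Proof.* Let $\bar y$ have lifts that make every $r_\beta\ge0$, and suppose $V_t(\bar y)\le\Theta$, where $\Theta\ge1$. Move a fraction $\vartheta$ of the way from $z$ to $\bar y$. Then $V_t$ rises by at most $\vartheta(\Theta-V_t(z))$, and $r_\beta$ becomes at least $(1-\vartheta)r_\beta(z)+\vartheta r_\beta(\bar y)$. The function $F_t$ cannot fall by more than $g$.

Taking $\vartheta=1/2$ gives $V_t(z)\le\Theta+O(1)$. Taking $\vartheta=1/(\Theta\Lambda)$ shows that the terms with $r_\beta(z)\le r_\beta(\bar y)/(2\Theta\Lambda)$ have weight $O(g+1/\Lambda)$.

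For $\bar y=y^0$ we may take $\Theta\lesssim1+\zeta/\mu_t$. By (2.1b), every other single-edge term has
$$r_\beta(z)\gtrsim s_e(y^0)\min(1,\mu_t/\zeta)\gtrsim\Omega^{3/8}\eta .$$
Such a term is not lifted, so $r_\beta(z)=s_e(z)$.

For $\bar y=y^\circ$ we may take $\Theta=O(1)$, by Lemma 2.2 and (3.1). This gives $V_t(z)=O(1)$ and the comparison with $s_e^\circ$. By (1.4), both comparisons pass from the sample to all hard edges.

Finally we count the hard edges with $s_e^\circ<1$. Those with $s_e(y^*)<0$ are saturated in an optimal flow. By (1.1) at $y^0$ and (2.1), there are $\lesssim n^2/\Omega$ of them. The rest are counted by (1.5). ■

If a quantity has values $a$ and $a'$ at two points, its *motion* is $\delta=\min(1,|\log(a'/a)|)$. We put $\delta=1$ if either value is nonpositive.

**Lemma 3.4.** *There are numbers $g_t=\tilde O(\alpha^2)$, with $\sum_tg_t=O(\alpha\log n)$, for which the following holds. Let $y$ and $y'$ be $O(\varepsilon)$-optimal for $F_t$ and $F_{t+1}$, each taken with its own lifts. Then*
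$$F_t(y')-F_t(y),\qquad F_{t+1}(y)-F_{t+1}(y'),\qquad \sum_\beta w_{\beta t}\,\delta(r_\beta)^2$$
*are all $O(g_t)$. Moreover $\sum_{\rm hard}\delta(s_e)^2=O(Mg_t)$.*

*Proof.* Call the two differences $X$ and $X'$. Each is at least $-O(\varepsilon)$. Put $\ell_\beta=\log(r_\beta(y')/r_\beta(y))$. Comparison with the midpoint gives
$$J:=\sum w_{\beta t}\,2\log\cosh(\ell_\beta/2)+\tfrac14\kappa_t\sum w_\beta\big(v_\beta(y')-v_\beta(y)\big)^2\le X+O(\varepsilon). \tag{3.5}$$
With $\chi=\mu_t/\mu_{t+1}$ and $d_\beta=w_{\beta,t+1}-\chi w_{\beta t}$, the definitions give
$$\chi X+X'=\sum d_\beta\ell_\beta+\alpha\kappa_t\big(Q(y')-Q(y)\big).$$

Since $\kappa_tQ(y)=O(1)$, the last summand is at most half the quadratic part of $J$, plus $O(\alpha^2)$. Also $2\log\cosh(\ell/2)\ge\min(\ell^2,|\ell|)/5$. So if $|d_\beta|\le w_{\beta t}/10$, then $d_\beta\ell_\beta$ is at most half of its part of $J$, plus $O(d_\beta^2/w_{\beta t})$.

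This covers all terms except anchors of age below 100. For those, $d_\beta\ell_\beta=O(w_\beta\log n/a_0^2)$. Hence $\chi X+X'\le J/2+O(g_t)$, where
$$g_t=\alpha^2+a_0^{-2}\Big(\sum_{\text{age}<a_0}w_\beta+\log n\sum_{\text{age}<100}w_\beta\Big).$$
With (3.5) this bounds $X$, $X'$ and $J$. The total weight is $O(1)$, so $g_t=\tilde O(\alpha^2)$ and $\sum g_t=O(T\alpha^2+1/a_0)=O(\alpha\log n)$. The last assertion follows from (1.4) and Lemma 3.3. ■

For computation, replace $-\log r$ and $v^2/2$ by piecewise linear interpolants with $\lesssim1$ pieces and errors at most $\varepsilon$ and $\varepsilon(1+v^2)$. Call the result $\tilde F_t$. Its minimizers are $O(\varepsilon)$-optimal for $F_t$.

Each term is expressed with three new variables: a lower bound on its minimum, an upper bound on its maximum, and a lifted copy of one of these. For a star we lift the center. Thus $\tilde F_t$ has the form treated by Theorem 1.2, with $\lesssim n^{1.2}$ variables. Its only large part is the sum of the hard hinges.

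## 4. One Step As a Sequence of Sparse Subproblems

Fix $t$. Write $y=y^t$, $s_e=s_e(y)$ and $\mu=\mu_{t+1}$. Let $F$ be $\tilde F_{t+1}$ minimized over the lifts, and let $y'$ be a minimizer of $F$. Note that $y'$ does not depend on the random choices made in this section.

The data structure will supply the following operation.

(4.1) Given a class, a vector $\psi$ on the ends, and $S\ge0$, REPORT$(\psi,S)$ lists the hard edges of the class with $s_e+S+\psi_e<0$. It takes time $\tilde O(n^2/L+|\mathcal B|)$. Here $\mathcal B$ is the set of hard edges of the class with $s_e\le0$ or $|\psi_e|>(s_e+S)/\log^2n$.

**Lemma 4.2.** *Given (4.1), one can minimize $F$ to within any fixed power of $1/n$, with high probability, in expected time $\tilde O(n^2/L)$.*

We describe an attempt that succeeds almost surely. The lemma follows by making $O(\log n)$ attempts and keeping the best result. Whenever a rule refers to the number of edges of some kind at an end, we use an estimate accurate to $n/\Lambda$, obtained from $\lesssim1$ fresh samples.

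First list the *low* edges, those with $s_e<\eta$. By Lemma 3.3 their number is negligible, and one call of REPORT per class finds them within the stated time. For the rest of this section, "edge" means a hard edge that is not low.

### Labels

For each of the $O(\log n)$ relevant integers $l$, choose a *level* $S$ uniformly from $\Lambda$ equally spaced values in $[2^l,2^{l+1})$. For each class and level, let $G_S$ be the graph of edges of that class with $s_e\le S$. We do the following in every such graph.

An end is *thin* if its degree is at most $n/K$. An edge is thin if it has a thin end. Let $E(v)$ be the set of thin edges at $v$ if $v$ is thin or meets at least $n/K^2$ thin edges. Otherwise let $E(v)$ be the set of all edges at $v$.

Draw a sequence of independent uniform ends. Each end $v$ of degree at least $n/L$ takes as its *label* $\hat v$ the first one joined to it by an edge of $E(v)$. That edge is its *label edge*, and it is uniform in $E(v)$. With high probability there are $\tilde O(L)$ labels, of which $\tilde O(K^2)$ are used by ends that are not thin.

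Make each edge with two labeled ends a *connector* independently. The probability is $L^2/n^2$ for a thin edge and $LK^2/n^2$ for any other. Let $\Gamma$ be the graph on the labels that has an edge $\hat i\hat j$ for each connector $(i,j)$.

An edge of $G_S$ has *moved* if $|s_e(y')-s_e|>S$. An end is *displaced* if its label edge has moved. Put $\nu=K^{-1/3}$.

**Lemma 4.3.** *In expectation, all but $\tilde O(n^2/L)$ edges of $G_S$ have two labels within distance $3\log n$ in $\Gamma$. Almost surely, in every $G_S$:*

*(a) no connector has moved or has a displaced end;*

*(b) at most $\nu n/L$ ends are displaced.*

*Proof.* Suppose the edges of a multigraph on $N$ nodes are sampled with probability $q$. Scan them in order. Reveal the coin of an edge only if the edges kept so far do not join its nodes within distance $3\log n$, and keep the edge if it was sampled. The kept graph has girth above $3\log n$, and hence $O(N)$ edges. So the expected number of coins revealed is $O(N/q)$. Apply this to the thin edges and to the others separately. Since $O(n^2/L)$ edges have an unlabeled end, the first claim follows.

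By Lemma 3.4, $\tilde O(\alpha^2n^2)$ edges have moved. Let $b_1$ be the number of moved edges having an end of degree at most $2n/K$. We claim that
$$\mathbb E\,b_1=\tilde O(\alpha^2n^2/K). \tag{4.4}$$

With probability at least a constant times $Kb_1/n^2$, a star trial for this class contains exactly one edge of $G_S$, and that edge has moved. Disregard the trials containing a hard edge that is not tame at $y$ or $y'$, or that has $S<s_e\le(1+1/\Lambda)S$. Their expected proportion is $O(K/\Lambda)$.

The remaining stars are unlifted at both points, and in each the reduced cost of the moved edge has risen by more than $S$. Go a fraction $\vartheta=1/(4\Lambda)$ of the way from $y$ to $y'$. Then $r_\beta$ is multiplied by at least $1+\vartheta$. By concavity it is also multiplied by at least $1+\vartheta(\varrho-1)$, where $\varrho=r_\beta(y')/r_\beta(y)$. So $-\log r_\beta$ lies below its chord by at least
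$$\log\big(1+\vartheta\max(1,\varrho-1)\big)-\vartheta\log\varrho\ \ge\ \vartheta/4 .$$
By Lemma 3.4, $F_t$ lies below its chord by $O(\vartheta g_t+\varepsilon)$. These stars therefore have weight $\tilde O(\alpha^2)$, and (1.4) gives (4.4).

Now count the moved connectors and the displaced ends of connectors. If $E(v)$ consists of the thin edges at $v$, the thin connectors at $v$ contribute $L^2/n^2$ times the number of moved thin edges at $v$. Any other end has only a fraction $O(1/K)$ of thin edges, and contributes $O(L^2/(Kn^2))$ times its number of moved edges. So thin connectors contribute $\tilde O(\alpha^2L^2/K)$ in expectation.

An end that is not thin has $|E(v)|\ge n/(2K^2)$. So the other connectors contribute $\tilde O(\alpha^2LK^4)$. Both quantities are $\tilde O(K^{-1/2})$.

Similarly, the expected number of displaced ends is $\tilde O(\alpha^2(L/K+K^2)n)=\tilde O(K^{-1/2}n/L)$. Markov's inequality completes the proof. ■

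Let $D=\lceil\log^6n\rceil$. An edge of $G_S$ is *good* if it has two labels at distance less than $D$. An end is *active* if it meets at least $n/L$ good edges. The *own level* of an edge is the least level $S$ with $s_e\le S/\log^4n$. We now list every edge that, at its own level, is not good or has an inactive end.

Give the active ends the distance between their labels, truncated at $D$. Put each inactive end at distance $D$ from all other ends. In expectation, $\tilde O(n^2/L)$ edges of $G_S$ have length above $3\log n$ in this pseudometric.

We use Bourgain's theorem [4] in the form of [18]. It says that the distances to $O(\log^2n)$ random subsets are 1-Lipschitz functions $\varphi$ such that, with high probability, each pair of points is separated by one of them by at least its distance divided by $O(\log n)$. Here $0\le\varphi\le D$. For each $\varphi$ and both signs, call
$$\text{REPORT}\big(\pm\varphi S/(D\log^2n),\ S/\log^4n\big).$$
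Every edge we want is reported. The set $\mathcal B$ contains no edge with $s_e>S$ and no edge of length at most $3\log n$. The expected time, and hence the expected number of edges listed, is $\tilde O(n^2/L)$.

### The subproblem

For a potential $z$ write $\Delta=z-y$. Let $Z$ be the part of the box where $|\Delta_e|\le S$ for all connectors of all the graphs $G_S$, and for the label edges at their ends. Then $y\in Z$, and Lemma 4.3(a) says that $y'\in Z$.

Put $D'=3D+2$. In each $G_S$, define the *depths* of an active tail $i$ and an active head $j$ by
$$d_i=(\Delta_{\hat i}-\Delta_i-D'S)^+,\qquad d_j=(\Delta_j-\Delta_{\hat j}-D'S)^+ .$$
For $z\in Z$ and a good edge $e=(i,j)$ we have $|\Delta_{\hat i}-\Delta_{\hat j}|\le3DS$. If $S$ is the own level of $e$, it follows that
$$s_e(z)\ge-d_i(z)-d_j(z)-\rho s_e,\qquad\text{where }\rho=12D'\log^4n. \tag{4.5}$$
At any level, if $y'\in Z$ and the good edge $e$ has an end that is not displaced, then that end has depth zero at $y'$, and
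$$d_i(y')+d_j(y')\le s_e(y')^- . \tag{4.6}$$

We iterate, starting from $z=y$ with no ends *released*. An edge is *explicit* if it has been listed, has a released end, or has $s_e(z)<s_e/2$. The other edges are *hidden*.

For each unreleased active end $v$ of each $G_S$, consider the total capacity of the hidden edges of $G_S$ at $v$ whose own level is $S$. By sampling, find a number $W_v$ that exceeds it by between $\nu Un/L$ and $3\nu Un/L$. Define
$$\Phi=F-\frac1\mu\sum_{\rm hidden}u_es_e(\cdot)^-+\frac1\mu\sum W_vd_v .$$
Each iteration does three things.

1. It finds a minimizer $z'$ of $\Phi$ over $Z$, with multipliers, by Theorem 1.2.
2. It replaces $z$ by $z^+=z+(z'-z)/(4\rho)$.
3. It releases every end that has a loaded depth term or meets more than $n/(4L)$ loaded explicit edges. Here a hinge is *loaded* if its multiplier is at least half its slope.

*Proof of Lemma 4.2.* Put $\vartheta=1/(4\rho)$ and $g=F(z)-\min F$. By (4.5), a hidden edge has $s_e(z^+)^-\le\vartheta(d_i(z')+d_j(z'))$. The rest of $F$ is convex, so
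$$F(z^+)\le(1-\vartheta)F(z)+\vartheta\Phi(z'). \tag{4.7}$$
In particular $\Phi(z')\ge F(z)-4\rho g$.

*Time.* Since $\Phi(z')\le\Phi(y)=F(y)$, every iterate has $F(z)\le F(y)$. By Lemma 3.4, both $y$ and $z$ are $\tilde O(\alpha^2)$-optimal for $F_{t+1}$. The midpoint comparison of (3.5), with Lemma 3.3 and (1.4), gives $\sum\delta(s_e)^2=\tilde O(\alpha^2n^2)$ between them. Hence REPORT$(2\Delta,0)$ finds the edges with $s_e(z)<s_e/2$ in time $\tilde O(n^2/L)$.

We also have $\Phi(y)-\Phi(z')\le1$. In (1.3) at $y$, a loaded edge contributes $\gtrsim\sqrt\Omega/n^2$, and a loaded depth term contributes $\gtrsim\sqrt\Omega/n$. So $\lesssim n/\sqrt\Omega$ ends are released per iteration. Each of $\tilde O(1)$ iterations therefore takes expected time $\tilde O(n^2/L)$, whether or not the attempt succeeds.

*Convergence.* Assume (a) and (b) of Lemma 4.3. Let $Y$ be the set of edges that have no released end and were not loaded in the previous iteration. Put
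$$H=\frac1\mu\sum_{e\in Y}u_es_e(y')^- .$$

By (4.6), Lemma 4.3(b) and the choice of $W_v$,
$$\Phi(y')\le F(y')+\frac1\mu\sum_v5\nu U\frac nL\,d_v(y').$$
Each $v$ in this sum has at least $n/(3L)$ good edges in $Y$ whose other ends are not displaced. By (4.6), each of these has $u_es_e(y')^-\ge Ud_v(y')$. An edge lies in $O(\log n)$ graphs $G_S$, so
$$\Phi(y')\le\min F+\tilde O(\nu)H. \tag{4.8}$$
By (4.7), the next value of $g$ satisfies $g^+\le(1-\vartheta)g+\tilde O(\nu)H$.

Next, (4.8) gives $\Phi(y')-\Phi(z')\le\tilde O(\nu)H+4\rho g$. By (1.3), the unloaded hinges of $\Phi$ add up at $y'$ to at most twice this amount. That bounds the contribution of the explicit edges to the next value $H^+$.

For a hidden edge in the new set $Y$, both depth terms are unloaded, and (4.5) gives
$$s_e(y')^-\le d_i(y')+d_j(y')+2\rho\min\big(s_e(y')^-,s_e(z)\big).$$
Comparing $F$ at $z$, at $y'$ and at their midpoint gives $\sum_{\rm hidden}u_e\min(s_e(y')^-,s_e(z))\le\mu g$. Hence $H^+\le\tilde O(\nu)H+10\rho g$.

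Since $\rho=\tilde O(1)$ and $\nu=K^{-1/3}$, the quantity $g+H/(100\rho^2)$ shrinks by a factor $1-1/(7\rho)$ in each iteration. It is initially polynomial in $n$, so $\tilde O(1)$ iterations suffice. ■

## 5. Storing the Hard Edges

We must support REPORT along the whole path, with total maintenance time $O(M)$. The structure is built afresh for each stage, and each class is stored separately. At any time a hard edge is *held* by one batch, by one buffer, or by a list of *loose* edges. Put
$$B=\lceil n^{0.1}\rceil,\qquad k=\lceil\log^{0.9}n\rceil,\qquad \xi=\log^{-0.8}n .$$

### Batches

A *batch* is built from a set $X$ of at least $n^2/L$ edges. Edges of $X$ whose current reduced cost is nonpositive become loose. Divide the tails and the heads into intervals of length $B$. This divides $X$ into *blocks*, which we treat with independent randomness.

The same device is used three times. We draw one sequence of independent uniform vertices from one side of a bipartite graph, and each vertex on the other side takes its first neighbors in that sequence, with repetitions. For any one vertex these are independent uniform neighbors.

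1. Each tail $i$ takes one head $o$, its *pivot*. For each pivot $o$ and head $j$, sort the edges $(i,j)$ with that pivot by $c_{ij}-c_{io}$. Cut the list into at most $\Lambda^3$ consecutive runs, each of length at most $\lceil(\text{list length})/\Lambda^3\rceil$. Each run is a *column*, and tails are now called *rows*. The *precision* $\theta$ of a column is the least power of two that is at least $1/n$ and at least the spread of its values. The edges with the same block, pivot and precision form a *sheet*.
2. In each sheet, each row takes a list $C$ of $k$ columns. Rows with the same list form a set $P$.
3. For each $P$, each column adjacent to $P$ takes a list $R$ of $k$ rows of $P$. The edges between $P$ and the columns with the same list form a *piece*.

If a vertex has to look beyond position $\Lambda^5$, its edges become loose. With $N$ candidates, Markov's inequality shows that a vertex loses at most $kN/\Lambda^5$ edges in expectation. So the total loss is negligible. In the probability calculations we let the sequences run on, which changes the sums below only negligibly.

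The edges of a piece in one row, or in one column, form a *line*. Since $\Lambda^{10k}=n^{o(1)}$, a batch has $n^{1.9+o(1)}$ pieces and lines. With radix sorting it is built in time $O(|X|)$.

Give row $i$ the position $p_i=y_i+c_{io}$. Give a column with head $j$ the position $q_j=y_j-\theta-(\text{its largest value})$. Then $\hat s_e=p_i-q_j$ satisfies
$$s_e+\theta\le\hat s_e\le s_e+2\theta. \tag{5.1}$$

In a piece, put $\bar p=\min_Rp$ and $\bar q=\max_Cq$. The three *anchors* of an edge $e=(i,j)$ are
$$A=\bar p-q_j,\qquad A'=p_i-\bar q,\qquad \gamma=\bar p-\bar q .$$
Thus $\hat s_e=A+A'-\gamma$. All pairs in $R\times\{j\}$, $\{i\}\times C$ and $R\times C$ are edges of the sheet. We call them the *anchor edges* of $e$. Each anchor is a minimum of $\hat s$ over anchor edges.

We call $e$ *sunk* if $p_i<\bar p$, which is equivalent to $\hat s_e<A$ and to $A'<\gamma$. We call it *raised* if $q_j>\bar q$, which is equivalent to $\hat s_e<A'$ and to $A<\gamma$.

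**Lemma 5.2.** *With high probability the following hold for a batch, uniformly and up to negligible errors. Motion is taken between two potentials, and "sunk" and "raised" refer to the second.*

*(a) Let $\phi:X\to[0,1]$ be any of $n^{O(n)}$ given functions. The sum over $e$ of the values of $\phi$ on the anchor edges of $e$ is at most $(k+1)^2\sum_X\phi$.*

*(b) At most a fraction $\xi$ of each column line is sunk, and at most a fraction $\xi$ of each row of a sheet is raised. The exceptions contain a negligible number of edges.*

*(c) $\sum_{\rm sunk}\delta(\min(A,\hat s_e))^2\le\xi\sum_e\delta(A)^2$, and likewise for raised edges with $A'$.*

*(d) At most $0.6|X|$ edges have $\theta>s^\circ_e/(\Lambda\log n)^2$.*

*Proof.* Each quantity is a sum over $O(n^2/B^2)$ independent blocks, each contributing $\lesssim B^2$. By Hoeffding's inequality it is uniformly within $\lesssim n^{1.6}$ of its mean. So it suffices to consider means.

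(a) Given the sheets, let $e=(i,j)$ be a uniform edge in them. Replacing $j$ by a member of $C$ gives a uniform edge. Given the sets $P$, so does replacing $i$ by a member of $R$, and this leaves $C$ unchanged. Hence each of the $k^2+2k$ anchor edges is uniform.

(b) The probability that $k$ uniform choices all miss the extreme fraction $\xi$ is at most $e^{-\xi k}<1/\Lambda$.

(c) For a uniform edge of a column line, its row and the $k$ members of $R$ are independent and identically distributed. The quantity $\min(A,\hat s_e)$ is symmetric in these $k+1$ rows, and at most one of them is strictly lowest. So restricting to sunk edges divides the mean by at least $k+1$. Also $\min(A,\hat s_e)$ is the minimum of two quantities distributed like $A$, and its motion is at most the larger of theirs. The resulting factor is $2/(k+1)\le\xi$. The argument for rows is the same.

(d) The potential $y^\circ$ is fixed before the pivots are drawn. In expectation, at most $|X|/2$ edges have $s^\circ_{ij}<s^\circ_{io}$, and a negligible number have $s^\circ_{io}<1$. For any other edge, the number $a=s^\circ_{ij}-s^\circ_{io}$ lies in $[0,s^\circ_{ij}]$. It equals the sorted value up to a shift common to the list.

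If such an edge has $\theta>s^\circ_e/(\Lambda\log n)^2$, its run has spread at least $\max(1,\,a/(2\Lambda^2\log^2n))$, because costs are integers. The runs span intervals with disjoint interiors in a polynomial range. So a list has $O(\Lambda^2\log^3n)$ such runs, and together they contain $o(|X|)$ edges. ■

When a batch is built, we sample $n^{1.2}$ of its edges and add their anchors to the barrier. Each has weight (size of the batch)$/(Mn^{1.2})$. These terms remain for the rest of the phase.

We abandon the run if the total size of all batches in a phase would exceed $10M$. So there are $O(L)$ batches, and the anchors have total weight $O(1)$. The proof of (a) shows that each hard edge lies in anchors of expected weight $\lesssim1/n^2$, as was used for (3.1).

### Alarms

If an anchor falls to $\theta$ or below, we dismantle its line, or its whole piece in the case of $\gamma$. The edges held there become loose. Such an anchor has an edge that is not tame. By Lemmas 3.3 and 5.2(a), this affects a negligible number of edges per batch and step.

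Every other line has two *alarms*. We describe them for a column line, where the *excess* of an edge is $\hat s_e-A=p_i-\bar p$. For a row line, replace $A$ by $A'$.

| Alarm | Switched on when | Switched off when | Threshold |
|---|---|---|---|
| Position | $A<0.7\gamma$ | $A>0.9\gamma$ | $-\tau/2$ |
| Precision | $A<100\theta$ | $A>\theta\log n$ | $10\theta$ |

Here $\tau$ is a power of 1.1. It is chosen with $1.3\le A/\tau\le1.5$ when the position alarm is switched on, and reset in the same way whenever $A$ leaves $[\tau,2\tau]$. An edge *trips* an alarm that is on if its excess is below the threshold. It then leaves the batch.

To detect this quickly, cut the rows of each piece into strips of $\Lambda^5$. For row lines, cut the columns instead. For each alarm, divide the edges of the line in each strip into *packets* of
$$\omega=\lfloor\log n/(500\log\Lambda)\rfloor$$
edges, the last possibly smaller. Note that $\omega$ has order $\log n/\log\log n$. The number of pairs of a line and a strip in a batch is negligible.

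The *pattern* of a packet is its set of rows. It fits in one word, and a strip has at most $n^{0.011}$ patterns. The least excess in a packet depends only on its piece, strip and pattern. We keep the packets of the alarms that are on in lists indexed by piece, strip, pattern and threshold. A batch has at most $n^{1.92}$ lists.

After each step we recompute the anchors, switch the alarms, and examine the lists in order of decreasing pattern size. If a row of a pattern is below the threshold, we remove the corresponding edge from each packet in that list and move the packet to its new list. This costs $O(1)$ per edge removed. An edge that has already left the batch stays in its other packets, and is simply dropped if it trips there. Afterwards, every edge in a listed packet has excess at least its threshold.

### Chains

A *chain* has buffers numbered $0,1,2,\ldots$, and starts with a set of edges in buffer 0. Whenever a buffer holds at least $n^2/L$ edges, they are made into a batch. An edge that trips a precision alarm in that batch goes to the next buffer.

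By (5.1), such an edge has $s_e\le\theta(\log n+10)$. So it is either counted in Lemma 5.2(d) or not tame at that step. Over all steps, then, a batch passes on at most $2/3$ of its edges. A chain therefore uses $O(\log L)$ buffers, and the total size of its batches is at most three times its initial size.

At the start of a stage, each class forms one main chain. An edge that trips a position alarm is *rejected* from its chain and waits in a separate buffer. When that buffer holds at least $n^2/L$ edges, they start a chain of rank 0. Two chains of equal rank are dissolved, and the edges they hold start one chain of the next rank.

There are $O(\log L)$ chains per class at any time. Hence:

(5.3) Each edge occurs in $O((\log\log n)^2)$ existing batches, including those it has left.

## 6. The Running Time

**Lemma 6.1.** *The structure supports REPORT as specified in (4.1).*

*Proof.* Scan the buffers and the loose edges, which number $\tilde O(n^2/L)$. Add $\psi+S$ to the row positions and $\psi$ to the column positions, and recompute all anchors. An anchor with old value $a$ is *disturbed* if its new value differs from $a+S$ by more than $(a+S)/\log^2n$.

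A disturbed anchor has an edge in $\mathcal B$. By Lemma 5.2(a) and (5.3), we can scan all edges that have a disturbed anchor within the time allowed.

Let $e$ be any other edge that must be reported. By (5.1), its new $\hat s_e$ in the batch that holds it is below $2\theta$. If all four of its alarms were off, we would have $A,A'\ge\max(0.7\gamma,100\theta)$. The new $\hat s_e$ would then be at least
$$0.99(A+A'+2S)-1.01(\gamma+S)>2\theta .$$
So one of its two lines has an alarm on. If the precision alarm of that line is on, the new excess of $e$ is below $2\theta-0.9S$. If only the position alarm is on, the anchor of the line is at least $\max(100\theta,\tau)$, and the new excess is below $-0.9(\tau+S)$. We scan every list whose pattern has a new excess below the corresponding bound. This finds $e$.

To bound the cost, consider an edge of a listed packet that is outside $\mathcal B$ and has undisturbed anchors. Its old excess $a$ is at least the threshold, and it changes by at most $(|a|+2A+2S)/\log^2n$. Since $A\le2\tau$ or $A\le\theta\log n$, respectively, the new excess is not below the bound. So every packet scanned contains an edge that is in $\mathcal B$ or has a disturbed anchor. Scanning a packet costs $O(\log n)$. ■

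**Lemma 6.2.** *The run is not abandoned, and maintaining the structure takes total time $O(M)$.*

*Proof.* An *occurrence* is an edge of an existing batch together with a step from $y^t$ to $y^{t+1}$. We include edges that have left the batch. Put $\delta=\delta(A)+\delta(A')+\delta(\gamma)$. An occurrence is *young* if its batch has age below $a_0$, and *old* otherwise.

There are $O(MT)$ old occurrences. Their anchors are represented in the barrier with full weight, and a negligible number per batch and step are lifted. By Lemma 3.4 and (1.4), their sum of $\delta^2$ is $O(M\alpha\log n)$.

There are $O(Ma_0)$ young occurrences. The motion of an anchor is at most the largest motion of $s_e$ over its edges. By Lemma 3.4, Lemma 5.2(a) and (5.3), their sum of $\delta^2$ is $O(k^2(\log\log n)^2M\alpha\log n)$.

For each of the two kinds, the product of the two bounds is $O(M^2\log^2n)$. Negligible errors add up to at most $n^2/K^{20}$ over all batches and steps, and do not affect what follows. By Lemma 5.2(b), at most a fraction $\xi$ of the occurrences end sunk, at most $\xi$ end raised, and at most $\xi^2$ end both sunk and raised. Applying the Cauchy–Schwarz inequality to each kind gives
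$$\sum\delta=O(M\log n),\qquad \sum_{\text{sunk or raised}}\delta=O(\xi^{1/2}M\log n). \tag{6.3}$$

Let $\delta^*=\delta+\delta(\min(A,\hat s_e))+\delta(\min(A',\hat s_e))$. The motions of $A$ and $\gamma$ are constant on a column line, and that of $A'$ is constant on a row of a sheet. So by Lemma 5.2(b) and (c), the sum of $(\delta^*)^2$ over the occurrences that end sunk and raised is $O(\xi)\sum\delta^2$. Another use of Cauchy–Schwarz gives
$$\sum_{\text{sunk and raised}}\delta^*=O(\xi^{3/2}M\log n)=O(M/\log^{0.2}n). \tag{6.4}$$

*Rejections.* An edge rejected by a column line has $A\le0.9\gamma$ and $\hat s_e\le0.75A$. In particular it is sunk and raised. Only $O(\xi^2M)$ edges are sunk and raised when their batches are built.

For any other rejected edge, consider the last time at which it was not both. At that time $A\ge\gamma$ or $\min(A,\hat s_e)=A$. The steps since then contribute at least $0.1$ to (6.4). Row lines are treated in the same way. So there are $O(M/\log^{0.2}n)$ rejections.

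Each rejection leads to $O(\log L)$ entries into new chains. The main chains of the two stages account for batches of total size at most $6m$. The total size of all batches, including any about to be built, is therefore at most $6M+o(M)$, and the run is not abandoned. Building the batches, dissolving them, and processing tripped edges cost $O(M)$.

*Switches.* Switching or resetting an alarm costs $O(1/\omega)$ per edge of its line, plus $O(1)$ per strip. The cost per strip is negligible for each batch and step, as is the cost of examining the lists and anchors.

Between two switches of a precision alarm, the logarithm of its anchor changes by at least $\frac12\log\log n$. So the alarm is switched at most $1+\sum_t(\delta^2+2\delta/\log\log n)$ times. By (6.3) the total cost is
$$O\Big(M+\frac{M\log n}{\omega\log\log n}\Big)=O(M).$$

Consider the position alarm of a column line. Apart from the first, each switch-on or reset requires $A$ or $A/\gamma$ to change by a constant factor, during steps that end with the line raised. For a row line these steps end with the line sunk. By (6.3) the total cost is $O(M+\xi^{1/2}M\log n/\omega)=O(M)$. ■

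*Proof of Proposition 2.4.* PATH computes $y^1,\ldots,y^T$ by Lemma 4.2, updates the structure after each step, and returns $y^+=y^T$. Almost surely all the sampling statements hold. By Lemma 6.1 the steps take expected time
$$T\cdot\tilde O(n^2/L)=\tilde O(n^2K^{-1/4}).$$
This is $o(M)$ when $c_2$ is large enough, so by Markov's inequality the steps almost surely take time at most $M$. Lemma 6.2 bounds the remaining work.

Parts (a) and (b) follow from Lemma 3.3. For (c), let $\tilde f+\Psi$ be $\mu_T\tilde F_T$ minimized over the lifts. Lemma 4.2 gives the claim at $y^+$. At $y^*$, choose lifts that make each $r_\beta$ at least a small power of $1/n$. Then $V_T=O(1)$, by Lemma 2.2 and (3.1). Since $V_T\ge0$ everywhere and the logarithmic part has size $O(\log n)$, the claim at $y^*$ follows. ■

*Proof of Theorem 0.1.* Almost surely the $O(1)$ phases of DENSE take time $O(M)$ and end with $f(y)-f^*<1$. By (1.1), every optimal integral flow then agrees with the values fixed in step 3. By (1.5), only $O(n\log n)$ edges remain, and Theorem 1.2 finds their flows.

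The final test takes time $O(m+n)$. It certifies optimality, because $-f(y)$ is a lower bound on the optimal cost and the costs are integers. We restart whenever the test fails or the time exceeds a suitable multiple of $M$. The expected number of runs is $O(1)$. ■

## 7. Relationship to Other Recent Results

Goldberg and Tarjan [13] developed the cost scaling of [3, 19] into an algorithm whose time is $mn$ times logarithmic factors. Cheriyan and Mehlhorn [9] used word operations to speed up scaling algorithms on dense networks.

Van den Brand et al. reached time $(m+n^{1.5})\log^{O(1)}n$, first without edge capacities [6] and then with them [5]. These are the closest earlier results, and they are also our subroutine. Chen et al. [8] obtained $m^{1+o(1)}$. Haeupler, Jiang and Saranurak [14] obtained $n^{2+o(1)}$ by a combinatorial method. A recent preprint of Wice [20] gives expected time $(m+n)\log^{O(1)}n$. On dense networks Theorem 0.1 improves on all of these bounds. On sparse networks [8] and [20] are faster.

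Several of our tools are borrowed.

- Solving a large linear program through samples and violated constraints goes back to Clarkson [10].
- The sampling of soft edges is in the spirit of Karger [15].
- The count in Lemma 4.3 combines the sampling argument of Karger, Klein and Tarjan [16] with the greedy spanner [1].
- The slow change of slacks along a central path is the basis of [5, 6]. Our stars serve the purpose of the weights of Lee and Sidford [17].
- Choosing neighbors from a common random sequence is min-wise hashing [7].
- Packets are a form of the graph compression of Feder and Motwani [12].
- Merging chains by rank is the method of Bentley and Saxe [2].

The parts we believe to be new are the reduction of capacities to a constant number of sampled phases, the treatment of saturated edges by depths and released ends, and the compressed structure that is stabilized by its own barrier terms.

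## 8. Conclusions

With polynomially bounded integer data, linear growth of solution time on dense capacitated networks needs no assumption about how the problems are generated. This is a statement about the problem. It says nothing new about the codes tested in [3], and our constants rule out practical use.

The proof uses randomization, word operations and density. We do not know whether a deterministic algorithm can achieve the same bound, or whether time $O(m)$ is possible when $m=n^{2-\epsilon}$.
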